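\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf Plug-In versus Sampled Priors in Meta-Thompson Sampling for Linear Bandits and Their Sharp Bayes Regret Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-learning lets an agent carry knowledge of the prior from one bandit task to the next. Meta-Thompson Sampling (Meta-TS) draws the prior mean of each task from a meta-posterior, whereas Meta-TSLB plugs in the meta-posterior mean. Existing analyses of both make every task explore all directions, so they cannot tell whether the sampling step is needed. This paper answers that question for linear bandits with arbitrary arm sets. We determine the worst-case Bayes regret of Meta-TSLB over $m$ tasks of $n$ rounds, up to logarithmic factors and a polynomial in the model parameters. It is governed by the Neyman--Pearson power of a single Gaussian test. In fixed dimension the rate is $m\sqrt n+(mn)^{\rho}$, where $\rho$ is the largest correlation between two tasks. In high dimension the regret stays linear for exponentially many rounds, with a cutoff at an explicit Kullback--Leibler divergence. In contrast, we prove that unmodified Meta-TS stays within $\tilde O(\sqrt{mn}+n)$ of Thompson Sampling with the true prior, with polynomial dependence on the dimension, and that both terms are necessary.
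\end{abstract}

\section{Introduction}

In a multi-armed bandit, an agent pulls one arm in each of $n$ rounds and must balance learning against earning. In a linear bandit, each arm has a context vector, and its mean reward is linear in an unknown $d$-dimensional parameter. Thompson Sampling (TS) \cite{thompson,agrawal} pulls the arm that is best for a sample from the posterior. With the correct prior its Bayes regret is $\tilde O(d\sqrt n)$ \cite{russo}. With a wrong prior it can be much larger \cite{honda,liu,simchowitz,hamidi}.

In 2021, Kveton et al.\ \cite{metaTS} proposed to learn the prior from $m$ related tasks. Their algorithm, Meta-TS, samples a prior from a meta-posterior before each task. For Gaussian bandits they bounded the cost of learning the prior by $\tilde O(n^2\sqrt m)$, after modifying the algorithm to pull every arm in every task. Subsequently, Li, Liang and Xie \cite{source} dropped the sampling step and used the meta-posterior mean. For this algorithm, Meta-TSLB, they gave a Bayes regret bound of $\tilde O(m\sqrt n)$, assuming that the least eigenvalue of the design matrix grows linearly whichever arms are pulled. Their upper bound and their experiments favor Meta-TSLB over Meta-TS.

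In both analyses, information about the prior arrives whatever the agent believes. The same is true of the best known comparisons with TS that knows the prior (OracleTS). Bastani et al.\ \cite{bastani} and Peleg et al.\ \cite{peleg} obtain excess regret of order $\sqrt{mn}$, and the former find that plugging in the estimated mean suffices. Both force exploration at the start of every task, restrict the contexts, and charge the oracle for the same exploration. Basu et al.\ \cite{basu} and Hong et al.\ \cite{hong} analyze different algorithms, which account for the uncertainty of the prior in every round. The latter needs no forced exploration and has regret $\tilde O(m\sqrt n)$. In both works the cost of the prior is added to an upper bound on the regret of OracleTS, not to its actual regret.

In this paper, we analyze Meta-TSLB and Meta-TS as they are defined, with no assumption on the contexts beyond boundedness. Theorem~\ref{thm:plug} gives matching upper and lower bounds for Meta-TSLB in every dimension. They show that plugging in becomes less safe as the tasks become more alike. In fixed dimension it is rate-optimal for all $m$ and $n$ exactly when the correlation between tasks is at most $1/2$. Theorem~\ref{thm:samp} bounds the excess regret of Meta-TS over the actual OracleTS by $\tilde O(\sqrt{mn}+n)$, which no algorithm can improve when $m\geqslant n$. Neither algorithm dominates, and in high dimension sampling can be exponentially better.

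The closest negative results concern one task. TS with an overconfident prior can have polynomial regret \cite{honda}, and linear TS with a mismatched prior can fail for $e^{\Omega(d)}$ rounds \cite{hamidi}. Our lower bounds use their device of a safe arm that reveals nothing. Here the prior is learned by exact Bayesian inference, and our upper bound shows that no arm set is worse than the one we construct.

\section{Problem Statement}

Throughout, $[n]=\{1,\dots,n\}$, $\|x\|_A^2=x^TAx$, and $N=mn$. The meta-prior is $Q=\cN(\mu_Q,v^2\varSigma_Q)$. The instance prior is $P_*=\cN(\mu_*,v^2\varSigma_*)$ with $\mu_*\sim Q$. Both covariances are positive definite, and the agent knows everything except $\mu_*$. Each task $s\in[m]$ has a hidden instance $\theta_s$ drawn independently from $P_*$.

An arm is a pair $(c,x)\in\R\times\R^d$. Its reward in task $s$ is $c+x^T\theta_s$ plus independent $\cN(0,v^2)$ noise. The known offset $c$ is zero in \cite{source}; see Section~\ref{sec:offset}. Each round of each task has a nonempty compact set of arms. These sets are fixed in advance and are arbitrary, subject to $x^T\varSigma_*x\leqslant r^2$ for some $r\geqslant1$. Ties are broken by a fixed measurable rule.

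We measure rewards in units of $v$, replace $\theta$ by $v^{-1}\varSigma_*^{-1/2}(\theta-\mu_Q)$ and $x$ by $\varSigma_*^{1/2}x$, and absorb $\mu_Q$ into the offsets. Then the noise is $\cN(0,1)$, $\|x\|\leqslant r$, and
$$
\mu_*\sim\cN(0,K),\qquad \theta_s\mid\mu_*\sim\cN(\mu_*,I),
$$
where $K=\varSigma_*^{-1/2}\varSigma_Q\varSigma_*^{-1/2}$. Let
$$
\kappa=\lambda_{\max}(K),\qquad \rho=\kappa/(1+\kappa).
$$
Thus $\rho$ is the largest correlation between $x^T\theta_1$ and $x^T\theta_2$ over all $x$.

The Bayes regret $R(m,n)$ is the expected sum, over all $N$ rounds, of the gap between the mean rewards of the best and the pulled arm. The expectation includes $\mu_*\sim Q$. Its supremum over the arm sets is $R^*(m,n)$. We write $f\lesssim g$ if
$$
f\leqslant C\big(dr(1+\kappa)\log(eN)\big)^{C}g
$$
for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$.

\section{Meta-TSLB and Meta-TS for Linear Bandits}

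Let TS$(a)$ denote TS with prior $\cN(a,I)$. Within a task, let $(c_t,x_t)$ be the pulled arm and $y_t$ its reward minus $c_t$. Define
\begin{gather*}
G_t=\textstyle\sum_{\tau<t}x_\tau x_\tau^T,\qquad g_t=\sum_{\tau<t}x_\tau y_\tau,\\
V_t=(I+G_t)^{-1},\quad J_t=I-V_t,\quad \hat\theta_t=V_t(a+g_t).
\end{gather*}
TS$(a)$ samples $\tilde\theta_t\sim\cN(\hat\theta_t,V_t)$ and pulls the arm maximizing $c+x^T\tilde\theta_t$. We drop the subscript when $t=n+1$, and mark the task by a superscript when needed.

The meta-posterior before task $s$ is $Q_s=\cN(\mu_{Q,s},K_s)$. By \cite[Lemma~1]{source},
\begin{equation}\label{eq:meta}
\begin{aligned}
K_s^{-1}&=K^{-1}+\textstyle\sum_{j<s}J^{(j)},\\
\mu_{Q,s}&=K_s\textstyle\sum_{j<s}V^{(j)}g^{(j)}.
\end{aligned}
\end{equation}
So $J$ is the information that a task provides about $\mu_*$. The two algorithms are shown in Algorithm~\ref{alg}. OracleTS uses $a_s=\mu_*$. We denote the three regrets by $R_{\rm TSLB}$, $R_{\rm TS}$ and $R_{\rm Or}$.

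\begin{algorithm}[h]
\For{$s=1,\dots,m$}{
Set $a_s=\mu_{Q,s}$ (Meta-TSLB), or sample $a_s\sim Q_s$ (Meta-TS)\;
Run TS$(a_s)$ on $\theta_s$ for $n$ rounds\;
Compute $Q_{s+1}$ by \eqref{eq:meta}\;
}
\caption{Meta-TSLB \cite{source} and Meta-TS \cite{metaTS}.}\label{alg}
\end{algorithm}

\section{Regret Bounds of Meta-TSLB and Meta-TS}

We first state the key lemmas and then analyze the two algorithms in turn. All proofs are in the Appendix.

For a given task, $\Pb_{a,\mu}$ is the law of a run of TS$(a)$ on $\theta\sim\cN(\mu,I)$, and $\E_{a,\mu}$ is its expectation. The history of a run consists of its samples, arms and rewards. The context of the best arm for $\theta$ in round $t$ is $x_t^*$. We put $\Gamma=(1+r^2)d\log(1+nr^2/d)$.

\subsection{Key Lemmas}

Without forced exploration, $K_s$ need not become small. Instead, we show that the real run collects at least a fixed share of the information that the agent expects to collect under its own prior.

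\begin{lemma}\label{lem:info}
(a) If $\Phi$ is a function of the history with $0\leqslant\Phi\leqslant\phi$, then for all $a,\mu,\mu'$,
$$
\E_{a,\mu'}\Phi\leqslant2\E_{a,\mu}\Phi+\phi\,\E_{a,\mu}\|\mu-\mu'\|_J^2 .
$$
(b) For both Meta-TSLB and Meta-TS, with $\delta_s=\mu_*-a_s$,
\begin{gather*}
\textstyle\sum_{s}\E\big[(1+\|\delta_s\|)^6\|\delta_s\|^2_{J^{(s)}}\big]\lesssim1,\\
\textstyle\sum_{s}\E\big[\E_{a_s,a_s}\tr(K_sJ)\big]\lesssim1 .
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:one}
The expected regret of a task under $\Pb_{a,\mu}$ is at most
$$
\textstyle\sqrt{nd\Gamma}+\sum_{t}\E_{a,\mu}\big[(x_t^*-x_t)^TV_t(\mu-a)\big].
$$
In particular, $R_{\rm Or}(m,n)\leqslant m\sqrt{nd\Gamma}$.
\end{lemma}

Meta-TSLB starts by acting as if $\theta\sim\cN(0,I)$, while in fact $\theta\sim\cN(0,I+K)$. The Neyman--Pearson power at level $\alpha\geqslant0$ for these two laws is
$$
\beta(\alpha)=\sup\big\{\E_{\cN(0,I+K)}\varphi:\ \E_{\cN(0,I)}\varphi\leqslant\alpha\big\},
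$$
where $\varphi:\R^d\to[0,1]$. It is concave and nondecreasing, and $\beta(\alpha)\geqslant\min\{\alpha,1\}$. The optimal test rejects outside an ellipsoid. The next lemma shows that it keeps its power when the ellipsoid is slightly enlarged. Let $Z\sim\cN(0,I)$ and
\begin{gather*}
B=\big(K(I+K)^{-1}/\rho\big)^{1/2},\\
D=\sqrt d+\sqrt{2\log(24N^2)},\qquad\eta=1/(3D^2).
\end{gather*}

\begin{lemma}\label{lem:ell}
Let $1/(2N)\leqslant\alpha\leqslant1/4$, and define $q$ by $\Pb(\|BZ\|>q)=\alpha$. If $\theta\sim\cN(0,I+K)$, then $\Pb(\|B\theta\|>q+2\eta)\geqslant\beta(\alpha)/6$.
\end{lemma}

\begin{lemma}\label{lem:any}
(a) There is a fixed set of two arms on which every algorithm has $R(m,n)\gtrsim m\sqrt n$.

(b) There is a fixed set of two arms on which every algorithm that is not told $\mu_*$ has $R(m,n)-R_{\rm Or}(m,n)\geqslant\rho^2\sqrt{mn}/7$.
\end{lemma}

\subsection{Regret Analysis on Meta-TSLB}

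We now state the main result.

\begin{theorem}\label{thm:plug}
Define
$$
\Psi(N)=\sqrt N\max_{1/N\leqslant\alpha\leqslant1}\frac{\beta(\alpha)}{\sqrt\alpha}.
$$
For all $d$, $K$, $m$ and $n$,
$$
R^*_{\rm TSLB}(m,n)\asymp m\sqrt n+\Psi(mn).
$$
More precisely, $R_{\rm TSLB}(m,n)-m\sqrt{nd\Gamma}\lesssim\Psi(mn)$ for all arm sets. The lower bound holds on an arm set that is the same in every round and task.
\end{theorem}

The formula can be read as follows. Suppose that an arm of norm $u$ is pulled with probability $\alpha$. If $N\alpha u^2$ is small, the agent learns almost nothing about it during all $N$ rounds. Yet that arm can be the best one with probability $\beta(\alpha)$, which costs about $Nu\beta(\alpha)$. Taking $u\approx(N\alpha)^{-1/2}$ gives $\Psi(N)$. By the upper bound, no other mechanism causes more regret.

\begin{corollary}\label{cor}
(a) For fixed $d$, $K$ and $r$,
$$
R^*_{\rm TSLB}(m,n)=\tilde\Theta\big(m\sqrt n+(mn)^\rho\big).
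$$
(b) Let $\Delta=\frac12(\tr K-\log\det(I+K))$, the divergence of $\cN(0,I+K)$ from $\cN(0,I)$. If $\log N\leqslant\Delta-\|K\|_F$, then $\Psi(N)\geqslant N/2$. If $y>0$ and $\log N\geqslant\Delta+\|K\|_F\sqrt y+(\kappa+2)y$, then $\Psi(N)\leqslant2Ne^{-y}$.
\end{corollary}

By (a) and Lemma~\ref{lem:any}, in fixed dimension Meta-TSLB has the optimal rate $m\sqrt n$ for all $m$ and $n$ if and only if $\rho\leqslant1/2$, that is, $\varSigma_Q\preceq\varSigma_*$. Meta-learning is most useful in the opposite regime. For instance, the Gaussian experiment in \cite{metaTS} has $\rho=25/26$.

In high dimension even a small $\rho$ is unsafe. For $K=\kappa I$ we have $\Delta=\frac d2(\kappa-\log(1+\kappa))$ and $\|K\|_F=\kappa\sqrt d$. So (b) places the end of the linear phase of $\Psi$ at $N=e^{(1+o(1))\Delta}$ as $d\to\infty$. An analogous cutoff is known for importance sampling \cite{chatterjee}.

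\subsection{Regret Analysis on Meta-TS applied to Linear Bandits}

For a given task, let $h_t(\theta)=\max(c+x^T\theta)$ over the arms of round $t$. Define
\begin{gather*}
F=\textstyle\sum_th_t,\qquad H(a)=\E F(a+Z),\\
W(a,\mu)=\E_{a,\mu}\textstyle\sum_t(c_t+x_t^T\theta).
\end{gather*}
Thus $H$ is the expected optimal reward and $W$ is the expected reward of TS$(a)$. We expand $W$ to first order in the true mean. Both the remainder and the curvature of $H$ turn out to be controlled by information.

\begin{lemma}\label{lem:exp}
Let $\delta=\mu-a$ and $\iota=\E_{a,\mu}\|\delta\|_J^2$. Then
\begin{multline*}
|W(a,\mu)-W(a,a)-\delta^T\nabla H(a)|\\
\lesssim(1+\|\delta\|)^3\big(\sqrt{n\iota}+n\iota+1/m\big).
\end{multline*}
\end{lemma}

\begin{lemma}\label{lem:curv}
Let $b\in\R^d$ and $\iota=\E_{a,a}\|b\|_J^2$. Then
$$
0\leqslant b^T\nabla^2H(a)b\lesssim\|b\|\sqrt{n\iota}+n\iota .
$$
\end{lemma}

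\begin{theorem}\label{thm:samp}
For all $d$, $K$, $m$, $n$ and all arm sets,
$$
|R_{\rm TS}(m,n)-R_{\rm Or}(m,n)|\lesssim\sqrt{mn}+n .
$$
Moreover,
$$
m\sqrt n+n^{2\rho/(1+\rho)}\lesssim R^*_{\rm TS}(m,n)\lesssim m\sqrt n+n .
$$
\end{theorem}

The term $\sqrt{mn}$ is necessary for every algorithm by Lemma~\ref{lem:any}. The term $n$ cannot be replaced by $n^{1-\varepsilon}$, as the lower bound with $m=1$ and large $\kappa$ shows.

Theorems~\ref{thm:plug} and~\ref{thm:samp} compare the worst cases of the two algorithms in fixed dimension. If $\kappa>1/2$ and $m$ is bounded, Meta-TSLB is polynomially better, since $\max\{1/2,\rho\}<2\rho/(1+\rho)$. This confirms the intuition in \cite{source} that sampling adds error to the prior. If $\kappa>2$ and $m=n^\gamma$ with $1/\kappa<\gamma<(\kappa-1)/2$, Meta-TS is polynomially better. Its errors are redrawn in every task, whereas those of Meta-TSLB persist.

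\section{Extended Versions of the Results}

\subsection{Other Point Estimates of the Prior}

The failure is not specific to the meta-posterior mean.

\begin{proposition}\label{prop}
Let $f$ be any function, let task $s$ run TS$(f(Q_s))$, and let $N\geqslant2$. On some fixed arm set, $R(m,n)\geqslant\eta N\beta(1/N)/24$.
\end{proposition}

By the proof of Corollary~\ref{cor}, this is $\tilde\Omega(N^\rho)$ in fixed dimension, and it is at least $\eta N/48$ when $\log N\leqslant\Delta-\|K\|_F$.

\subsection{Linear Bandits with Infinite Arms}

The exponential separation already occurs on a polyhedron with $2d+1$ facets. Let $K=\kappa I$ and $\gamma=(\sqrt{1+\kappa}-1)\sqrt{d/(2\pi)}$. Take the pyramid with base $\{0\}\times[-d^{-1/2},d^{-1/2}]^d$ and apex $(c,0)$, where $c=\sqrt{2d/\pi}+\gamma$.

The best arm of the base earns $\|\theta\|_1/\sqrt d$. This $1$-Lipschitz function has mean $c-\gamma$ under $\cN(0,I)$ and mean $c+\gamma$ under $\cN(0,I+K)$. The apex reveals nothing. So, by Gaussian concentration, Meta-TSLB first leaves the apex with probability at most $e^{-\gamma^2/2}$ per round, independently of the instances. Hence
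$$
R_{\rm TSLB}(m,n)\geqslant\gamma mn/2\quad\text{if }mn\leqslant\tfrac12e^{\gamma^2/2},
$$
while $R_{\rm TS}(m,n)\lesssim m\sqrt n+n$ on the same problem.

\subsection{Linear Bandits without Offsets}\label{sec:offset}

The upper bounds include the case $c=0$. In the lower bounds of Theorems~\ref{thm:plug} and~\ref{thm:samp}, only one arm $(c,0)$ has an offset, and one more coordinate removes it. Let this coordinate be independent of the others, with meta-prior mean $M$ and arbitrarily small meta-prior variance. Give that arm the context $c/M$ in the new coordinate. As $M\to\infty$, its true and sampled values tend to $c$. Ties have probability zero, so under the natural coupling all $N$ pulls agree with those of the original run with probability tending to one. The lower bounds therefore carry over.

\section{Conclusion}

This paper determines when the sampling step of Meta-TS can be removed. The worst-case Bayes regret of Meta-TSLB is $m\sqrt n+\Psi(mn)$. Its exponent in fixed dimension is set by the correlation between tasks, and in high dimension it is linear for exponentially many rounds. Meta-TS needs no forced exploration to stay within $\tilde O(\sqrt{mn}+n)$ of OracleTS. We have not optimized the polynomial factors. For fixed $K$ and $m<\sqrt n$, we also leave open where the start-up cost of Meta-TS lies between $n^{2\rho/(1+\rho)}$ and $n$.

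\onecolumn
\section*{APPENDIX}

\subsection{Preliminary Lemmas}

Let $\cF_t$ be the history of the current task before round $t$. The function $h_t$ is convex and $r$-Lipschitz. As in \cite{abeille}, we use that the context of the best arm for $\theta$ is a subgradient of $h_t$ at $\theta$, and equals $\nabla h_t(\theta)$ almost everywhere.

We also use the following standard facts about $Z\sim\cN(0,I)$.
\begin{itemize}
\item $\Pb(\|Z\|>\sqrt d+y)\leqslant e^{-y^2/2}$ for $y\geqslant0$, and $(\E\|Z\|^p)^{1/p}\leqslant\sqrt{d+p}$. Hence $\Pb(\|Z\|>D)\leqslant1/(24N^2)$ and $\E(\|Z\|-D)_+\leqslant1/N$. By a union bound, the largest of at most $N$ such norms, however dependent, has eighth moment $\lesssim1$.
\item Anderson's inequality \cite{anderson}: shifting a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. By conditioning, the same holds for adding an independent vector.
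\end{itemize}

\begin{lemma}\label{lem:pre}
(i) Under $\Pb_{a,\mu}$ and given $\cF_t$, the instance $\theta$ has law $\cN(\hat\theta_t+V_t(\mu-a),V_t)$ and, for $t\leqslant n$, is independent of $\tilde\theta_t$. The vector $S_t=\E_{a,\mu}[\theta-\mu\mid\cF_t]$ satisfies $\E_{a,\mu}(b^TS_t)^2=\E_{a,\mu}\|b\|^2_{J_t}$ for all $b$.

(ii) On every run,
$$
\sum_{t=1}^nV_tx_tx_t^TV_t\preceq(1+r^2)J,\qquad\sum_{t=1}^n\|x_t\|_{V_t}^2\leqslant\Gamma,\qquad VGV\preceq J\preceq G\preceq(1+nr^2)J .
$$
Also $J_t\preceq J\preceq I$ and $0\preceq V_t-V\preceq J$.

(iii) The laws of the history satisfy $\mathrm{KL}(\Pb_{a,\mu}\,\|\,\Pb_{a,\mu'})=\frac12\E_{a,\mu}\|\mu-\mu'\|_J^2$.
\end{lemma}

\begin{proof}
Part (i) is Gaussian conjugacy and the law of total variance.

For (ii), the Sherman--Morrison formula gives
\begin{equation}\label{eq:tel}
V_t-V_{t+1}=\frac{V_tx_tx_t^TV_t}{1+\|x_t\|^2_{V_t}} .
\end{equation}
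These matrices sum to $J$, which proves the first claim. The second is the elliptical potential bound \cite{abbasi}. Indeed, $z\leqslant(1+r^2)\log(1+z)$ on $[0,r^2]$, and $\sum_t\log(1+\|x_t\|_{V_t}^2)=\log\det(I+G)\leqslant d\log(1+nr^2/d)$. The remaining claims follow from $J=G(I+G)^{-1}$, $\|G\|\leqslant nr^2$ and $V\preceq V_t\preceq I$.

For (iii), the samples and arms have the same conditional laws under both measures. By (i), $y_t$ is conditionally Gaussian with variance $1+\|x_t\|^2_{V_t}$, and its two conditional means differ by $x_t^TV_t(\mu-\mu')$. Apply the chain rule and \eqref{eq:tel}.
\end{proof}

In particular, under $\Pb_{a,a}$ the pairs $(\theta,x_t^*)$ and $(\tilde\theta_t,x_t)$ are independent and identically distributed given $\cF_t$. So for every bounded $\cF_t$-measurable matrix $A\succeq0$,
\begin{equation}\label{eq:iid}
\E_{a,a}\|x_t^*-x_t\|_A^2\leqslant2\E_{a,a}\|x_t\|_A^2 .
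\end{equation}

\subsection{Proof of Lemma \ref{lem:info}}
\begin{proof}
(a) We use the variational inequality $\E_Pf\leqslant\mathrm{KL}(P\|P')+\log\E_{P'}e^f$ with $f=-\Phi/\phi$. Since $e^{-z}\leqslant1-z/2$ on $[0,1]$, Lemma~\ref{lem:pre}(iii) gives
$$
-\frac{\E_{a,\mu}\Phi}{\phi}\leqslant\frac12\E_{a,\mu}\|\mu-\mu'\|_J^2-\frac{\E_{a,\mu'}\Phi}{2\phi}.
$$
Rearranging proves the claim.

(b) The eigenvalues of $K_s^{1/2}J^{(s)}K_s^{1/2}$ lie in $[0,\kappa]$. By \eqref{eq:meta}, on every run
\begin{equation}\label{eq:pot}
\sum_s\tr(K_sJ^{(s)})\leqslant(1+\kappa)\sum_s\log\frac{\det K_s}{\det K_{s+1}}\leqslant(1+\kappa)d\log(1+m\kappa)\lesssim1 .
\end{equation}
Given the earlier tasks, $\delta_s$ has law $\cN(0,K_s)$ for Meta-TSLB and $\cN(0,2K_s)$ for Meta-TS. Hence $\xi=\max_s\|\delta_s\|_{K_s^{-1}}$ satisfies $\E\xi^8\lesssim1$. The first bound now follows from \eqref{eq:pot}, because $\|\delta_s\|\leqslant\sqrt\kappa\,\xi$ and $\|\delta_s\|^2_{J^{(s)}}\leqslant\xi^2\tr(K_sJ^{(s)})$.

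For the second, condition on the earlier tasks, $a_s$ and $\mu_*$. Task $s$ then has law $\Pb_{a_s,\mu_*}$. Apply (a) with $\mu=\mu_*$, $\mu'=a_s$, $\Phi=\tr(K_sJ)$ and $\phi=d\kappa$ to get
$$
\E\big[\E_{a_s,a_s}\tr(K_sJ)\big]\leqslant2\E\tr(K_sJ^{(s)})+d\kappa\,\E\|\delta_s\|^2_{J^{(s)}} .
$$
Sum over $s$, and use \eqref{eq:pot} and the first bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:one}}
\begin{proof}
Let $\delta=\mu-a$. Since $c_t+x_t^T\tilde\theta_t=h_t(\tilde\theta_t)$, the regret in round $t$ equals
$$
\big[h_t(\theta)-h_t(\tilde\theta_t)\big]+x_t^T(\tilde\theta_t-\hat\theta_t)+x_t^T(\hat\theta_t-\theta).
$$
By Lemma~\ref{lem:pre}(i), $\theta-V_t\delta$ and $\tilde\theta_t$ have the same law given $\cF_t$. By convexity, the first term therefore has expectation
$$
\E_{a,\mu}[h_t(\theta)-h_t(\theta-V_t\delta)]\leqslant\E_{a,\mu}[(x_t^*)^TV_t\delta].
$$
The third term has expectation $-\E_{a,\mu}[x_t^TV_t\delta]$. Finally, $\E_{a,\mu}\|\tilde\theta_t-\hat\theta_t\|^2_{V_t^{-1}}=d$. By Cauchy--Schwarz and Lemma~\ref{lem:pre}(ii), the second terms sum to at most $\sqrt{nd\Gamma}$ in expectation.
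\end{proof}

\subsection{Proof of Lemma \ref{lem:ell}}
\begin{proof}
The likelihood ratio of $\cN(0,I+K)$ to $\cN(0,I)$ is proportional to $\exp(\rho\|Bz\|^2/2)$. By the Neyman--Pearson lemma, the set $E=\{z:\|B(I+K)^{1/2}z\|>q\}$ has $\Pb(Z\in E)=\beta(\alpha)$. Since $\|B\|=1$ and $\Pb(|Z_1|>1)>1/4$, we have $q\geqslant1$, so $(1+2\eta)q\geqslant q+2\eta$. A change of variables and $(1+2\eta)^2\leqslant1+6\eta$ give
$$
\Pb(\|B\theta\|>q+2\eta)\geqslant\Pb(Z\in(1+2\eta)E)\geqslant\E\big[\mathbf 1\{Z\in E\}e^{-3\eta\|Z\|^2}\big]\geqslant e^{-1}\big(\beta(\alpha)-\Pb(\|Z\|>D)\big).
$$
As $\beta(\alpha)\geqslant1/(2N)$, the right side is at least $\beta(\alpha)/(2e)\geqslant\beta(\alpha)/6$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:any}}
\begin{proof}
Let $b$ be a unit eigenvector of $K$ with eigenvalue $\kappa$, and let $\vartheta_s=b^T\theta_s$. Offer the arms $(0,\pm ub)$. Up to a known sign, each reward is $u\vartheta_s$ plus standard noise, so the data do not depend on the algorithm.

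(a) Take $u=n^{-1/2}$. Given $\mu_*$ and the past, $\vartheta_s$ is Gaussian with variance in $[1/2,1]$ and some mean $z$. If $|z|\leqslant1$, either arm has conditional expected regret at least an absolute constant times $u$. Since $z$ is a centered Gaussian of variance at most $1+\kappa$, we have $\Pb(|z|\leqslant1)\gtrsim1$. So $R\gtrsim Nu=m\sqrt n$.

(b) Take $u=\kappa/(2(1+\kappa)^{3/2}\sqrt N)$. The past data form a centered Gaussian vector with covariance at least the identity. Each entry has covariance at most $u(1+\kappa)$ with $\vartheta_s$. So $\E[\vartheta_s\mid\text{past}]$ has standard deviation at most $u(1+\kappa)\sqrt N=\kappa/(2\sqrt{1+\kappa})$. An algorithm that is not told $\mu_*$ earns at most $u$ times this in each round.

For OracleTS, $\vartheta_s$ and $b^T\tilde\theta_t$ are jointly centered Gaussian, with variances $1+\kappa$ and covariance at least $\kappa$. It earns $u\E[\vartheta_s\operatorname{sign}(b^T\tilde\theta_t)]\geqslant u\sqrt{2/\pi}\,\kappa/\sqrt{1+\kappa}$ in each round. The total difference is at least $\frac12(\sqrt{2/\pi}-\frac12)\rho^2\sqrt N\geqslant\rho^2\sqrt N/7$.
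\end{proof}

\subsection{Proof of Theorem \ref{thm:plug}}
\begin{proof}
\emph{Upper bound.} In task $s$, define
$$
\epsilon_{s,t}=\|V_t(x_t^*-x_t)\|_{K_s}\leqslant U:=2r\sqrt\kappa .
$$
Then $(x_t^*-x_t)^TV_t\delta_s\leqslant\epsilon_{s,t}\|\delta_s\|_{K_s^{-1}}$, and $\|\delta_s\|_{K_s^{-1}}$ has the law of $\|Z\|$. Lemma~\ref{lem:one} and $\E(\|Z\|-D)_+\leqslant1/N$ give
\begin{equation}\label{eq:up}
R_{\rm TSLB}\leqslant m\sqrt{nd\Gamma}+D\sum_{s,t}\E\epsilon_{s,t}+U .
\end{equation}

We first bound $\epsilon_{s,t}$ under the agent's own belief. Let $M_{s,t}=\E_{a_s,a_s}\epsilon_{s,t}^2$, a function of the earlier tasks. By \eqref{eq:iid} with $A=V_tK_sV_t$, Lemma~\ref{lem:pre}(ii) and Lemma~\ref{lem:info}(b),
$$
M:=\sum_{s,t}\E M_{s,t}\leqslant2(1+r^2)\sum_s\E\big[\E_{a_s,a_s}\tr(K_sJ)\big]\lesssim1 .
$$

Next we pass to the true law. Condition on the earlier tasks and fix $u>0$. Let $\varphi(z)$ be the probability that $\epsilon_{s,t}>u$ when TS$(a_s)$ runs on the instance $a_s+z$. By Markov's inequality, $\E_{\cN(0,I)}\varphi\leqslant M_{s,t}/u^2$. Because $a_s=\mu_{Q,s}$, the true conditional law of $\theta_s-a_s$ is $\cN(0,I+K_s)$.

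Let $T=K_s^{1/2}K^{-1/2}$. Since $K_s\preceq K$, we have $TT^T\preceq I$. The random map $z\mapsto Tz+(I-TT^T)^{1/2}Z$ preserves $\cN(0,I)$ and sends $\cN(0,I+K)$ to $\cN(0,I+K_s)$. Composing $\varphi$ with this map gives a test that is admissible in the definition of $\beta(M_{s,t}/u^2)$. Hence
$$
\Pb(\epsilon_{s,t}>u\mid\text{earlier tasks})=\E_{\cN(0,I+K_s)}\varphi\leqslant\beta(M_{s,t}/u^2).
$$
By Jensen's inequality, $\sum_{s,t}\Pb(\epsilon_{s,t}>u)\leqslant N\beta(M/(Nu^2))$.

Write $\Psi=\Psi(N)$. For every $\alpha\geqslant0$ we have $N\beta(\alpha)\leqslant\Psi(1+\sqrt{N\alpha})$. This holds by monotonicity for $\alpha\leqslant1/N$, by definition for $1/N\leqslant\alpha\leqslant1$, and by $\Psi\geqslant\sqrt N$ for $\alpha>1$. Therefore
$$
\sum_{s,t}\E\epsilon_{s,t}\leqslant\int_0^{U/N}N\,du+\int_{U/N}^U\Psi\Big(1+\frac{\sqrt M}{u}\Big)du\leqslant U+\Psi\big(U+\sqrt M\log N\big)\lesssim\Psi .
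$$
Together with \eqref{eq:up}, this proves the upper bound.

\emph{Lower bound.} Lemma~\ref{lem:any}(a) gives the term $m\sqrt n$. It also covers all $\alpha>1/4$, for which $\sqrt N\beta(\alpha)/\sqrt\alpha\leqslant2m\sqrt n$. So fix $\alpha\in[1/N,1/4]$, take $q$ from Lemma~\ref{lem:ell}, and put
$$
k=\lceil16N\alpha\rceil\leqslant17N\alpha,\qquad\zeta=\frac{\eta}{14(1+\kappa)},\qquad u=\frac{\zeta}{\sqrt k}.
$$
In every round, offer the safe arm $(u(q+\eta),0)$ and the risky arms $(0,uBw)$ with $\|w\|=1$. The best risky arm for $\theta$ earns $u\|B\theta\|$.

Condition on instances $\theta_1,\dots,\theta_m$ of norm at most $D'=\sqrt{1+\kappa}\,D$, and note that $\zeta D'\leqslant1$. Number all rounds consecutively by $i\in[N]$. Let $k_i$ be the number of risky pulls in the first $i$ rounds. Let $L_i$ be the sum over these rounds of the pulled context times the reward noise, which is a martingale. Let $\tau$ be the first $i$ with $k_i=k$ or $\|L_i\|\geqslant4\zeta$, with $\tau=\infty$ if there is none.

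Consider a round $i\leqslant\tau$, say round $t$ of task $s$. The squared norms of all earlier pulled contexts sum to at most $ku^2=\zeta^2$. Each $g^{(j)}$ equals $G^{(j)}\theta_j$ plus an increment of $L$, and the same holds for the current $g_t$. So each of these vectors has norm at most $\zeta^2D'+8\zeta\leqslant9\zeta$. The increments telescope, which gives $\|\sum_{j<s}g^{(j)}\|\leqslant5\zeta$. Moreover, $\sum_{j<s}\|J^{(j)}\|\leqslant\sum_{j<s}\|G^{(j)}\|\leqslant\zeta^2\leqslant1$. By \eqref{eq:meta} and $V=I-J$,
$$
\|a_s\|\leqslant\kappa(5\zeta+9\zeta),\qquad\|\hat\theta_t\|\leqslant\|a_s\|+9\zeta\leqslant\eta .
$$
A risky pull in this round thus requires $\|B(\tilde\theta_t-\hat\theta_t)\|\geqslant q$. Since $V_t\preceq I$, Anderson's inequality shows that this has conditional probability at most $\alpha$.

It follows that $\E k_{\tau\wedge N}\leqslant N\alpha\leqslant k/16$. Also $\E\|L_{\tau\wedge N}\|^2\leqslant ku^2=\zeta^2$. Two applications of Markov's inequality give $\Pb(\tau\leqslant N)\leqslant1/8$. So in each round the safe arm is pulled with probability at least $7/8-\alpha\geqslant1/2$.

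If $\|B\theta_s\|>q+2\eta$, each safe pull in task $s$ has regret at least $u\eta$. By Lemma~\ref{lem:ell} and $\beta(\alpha)\geqslant1/N$, this event and $\max_j\|\theta_j\|\leqslant D'$ hold together with probability at least $\beta(\alpha)/6-m/(24N^2)\geqslant\beta(\alpha)/8$. Hence
$$
R_{\rm TSLB}\geqslant\frac{Nu\eta\beta(\alpha)}{16}\geqslant\frac{\zeta\eta}{16\sqrt{17}}\sqrt N\,\frac{\beta(\alpha)}{\sqrt\alpha}.
$$
Since $\zeta\eta\gtrsim1$, maximizing over $\alpha$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Let $\Lambda$ be the likelihood ratio of $\cN(0,I+K)$ to $\cN(0,I)$, and let $\kappa_i$ be the eigenvalues of $K$. Under $\cN(0,I+K)$, $\log\Lambda$ has the law of
$$
X=\Delta+\tfrac12\textstyle\sum_i\kappa_i(Z_i^2-1)\leqslant\tfrac\kappa2\|Z\|^2 .
$$
Splitting a test according to whether $\Lambda\leqslant e^\ell$ gives, for every $\ell$,
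\begin{equation}\label{eq:split}
\beta(\alpha)\leqslant\min\{1,\alpha e^\ell\}+\Pb(X>\ell).
\end{equation}

(a) Take $\ell=\rho\log(1/\alpha)$. Then $X>\ell$ implies $\|Z\|^2>2(1-\rho)\log(1/\alpha)$. The chi-square tail gives $\beta(\alpha)\leqslant C_d\,\alpha^{1-\rho}\log^{d/2}(e/\alpha)$, so $\Psi(N)=\tilde O(\sqrt N+N^\rho)$. Conversely, let $b$ be a top unit eigenvector of $K$. The test $\mathbf 1\{b^Tz>\sqrt{2\log N}\}$ has level at most $1/N$ and power $\tilde\Omega(N^{\rho-1})$. Thus $\Psi(N)\geqslant N\beta(1/N)=\tilde\Omega(N^\rho)$. Now apply Theorem~\ref{thm:plug}.

(b) The variance of $X$ is $\|K\|_F^2/2$. If $\log N\leqslant\Delta-\|K\|_F$, the test $\mathbf 1\{\Lambda\geqslant N\}$ has power at least $1/2$ by Chebyshev's inequality. Its level is at most $1/N$ by Markov's inequality. So $\Psi(N)\geqslant N\beta(1/N)\geqslant N/2$.

For the second claim, take $\ell=\Delta+\|K\|_F\sqrt y+\kappa y$. By \cite[Lemma~1]{laurent}, $\Pb(\sum_iw_i(Z_i^2-1)\geqslant2\|w\|_2\sqrt y+2\|w\|_\infty y)\leqslant e^{-y}$ for nonnegative weights $w$. Hence $\Pb(X>\ell)\leqslant e^{-y}$. By \eqref{eq:split}, $\beta(\alpha)\leqslant\sqrt{\alpha e^\ell}+e^{-y}$. Since $\log N\geqslant\ell+2y$, we get $\Psi(N)\leqslant\sqrt{Ne^\ell}+Ne^{-y}\leqslant2Ne^{-y}$.
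\end{proof}

\subsection{Proof of Lemma \ref{lem:exp}}
\begin{proof}
For $\lambda\in[0,1]$, write $\E_\lambda=\E_{a,a+\lambda\delta}$ and $\iota_\lambda=\E_\lambda\|\delta\|_J^2$. Lemma~\ref{lem:info}(a) with $\Phi=\|\delta\|_J^2$ gives
\begin{equation}\label{eq:il}
\iota_\lambda\leqslant(2+\|\delta\|^2)\iota .
\end{equation}
Under $\E_\lambda$, put $Z=\theta-a-\lambda\delta$ and $S=\E_\lambda[Z\mid\cF_{n+1}]$. By Lemma~\ref{lem:pre}(i), $Z\mid\cF_{n+1}\sim\cN(S,V)$ and $\E_\lambda(\delta^TS)^2=\iota_\lambda$.

Let $Y=\sum_t(c_t+x_t^T\theta)$ and $\psi(\lambda)=\E_\lambda Y=W(a,a+\lambda\delta)$. The conditional mean of $Y$ given $\theta$ does not depend on $\lambda$ and grows at most linearly. So we may differentiate the Gaussian density of $\theta$, which gives
$$
\psi'(0)=\E_0[Y\,\delta^TZ],\qquad\psi''(\lambda)=\E_\lambda\big[(Y-F(a))\big((\delta^TZ)^2-\|\delta\|^2\big)\big].
$$

\emph{The first derivative.} Let $\mathcal R=F(\theta)-Y$ be the realized regret. As $\delta^T\nabla H(a)=\E_0[F(\theta)\delta^TZ]$,
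\begin{equation}\label{eq:first}
\delta^T\nabla H(a)-\psi'(0)=\E_0[\mathcal R\,\delta^TS]+\E_0[\mathcal R\,\delta^T(Z-S)] .
\end{equation}
The regret in round $t$ lies between $0$ and $(x_t^*-x_t)^T(\theta-\tilde\theta_t)$. Let $\omega_t=\|\theta-\tilde\theta_t\|^2_{V_t^{-1}}$, which has the law of $2\|Z\|^2$. Since $(\theta,x_t^*)$ and $(\tilde\theta_t,x_t)$ are exchangeable given $\cF_t$,
$$
\E_0\mathcal R^2\leqslant4n\sum_t\E_0\big[\|x_t\|^2_{V_t}\omega_t\big]\leqslant4n\Gamma\,\E_0\max_t\omega_t\lesssim n .
$$
So the first term in \eqref{eq:first} has absolute value $\lesssim\sqrt{n\iota_0}$.

For the second term, Gaussian integration by parts given $\cF_{n+1}$ yields
$$
\E_0[\mathcal R\,\delta^T(Z-S)]=\sum_t\E_0[(x_t^*-x_t)^TV\delta]=-\sum_t\E_0[(x_t^*-x_t)^T(V_t-V)\delta],
$$
where we used $\E_0[x_t^*-x_t\mid\cF_t]=0$. The matrix $V_t-V$ is positive semidefinite and is dominated by both $V_t$ and $J$. So the $t$-th integrand is at most $\|x_t^*-x_t\|_{V_t}\|\delta\|_J$ in absolute value. By \eqref{eq:iid} and Cauchy--Schwarz, the sum is at most $\sqrt{2\Gamma n\iota_0}$ in absolute value. Thus
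\begin{equation}\label{eq:d1}
|\psi'(0)-\delta^T\nabla H(a)|\lesssim\sqrt{n\iota_0}.
\end{equation}

\emph{The second derivative.} Let $\bar x=\sum_tx_t$ and $X=\E_\lambda[Y-F(a)\mid\cF_{n+1}]$. Then $Y-F(a)=X+\bar x^T(Z-S)$. Conditioning on $\cF_{n+1}$ gives
\begin{equation}\label{eq:second}
\psi''(\lambda)=\E_\lambda\big[X\big((\delta^TS)^2-\|\delta\|_J^2\big)\big]+2\E_\lambda\big[(\delta^TS)(\bar x^TV\delta)\big].
\end{equation}
We have $|\bar x^TV\delta|\leqslant\sqrt n\|\delta\|_{VGV}\leqslant\sqrt n\|\delta\|_J$, so the last term is at most $2\sqrt n\,\iota_\lambda$ in absolute value.

For the first term, write $Y-F(a)=\sum_t[h_t(\tilde\theta_t)-h_t(a)+x_t^T(\theta-\tilde\theta_t)]$. This gives
$$
|Y-F(a)|\leqslant r\sum_t\big(\|\theta-a\|+2\|\theta-\tilde\theta_t\|\big).
$$
Here $\theta-a\sim\cN(\lambda\delta,I)$ and $\theta-\tilde\theta_t\mid\cF_t\sim\cN(\lambda V_t\delta,2V_t)$. With $p=2+2\log N$, it follows that
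$$
\sigma:=(\E_\lambda|X|^p)^{1/p}\leqslant nr\big(3\|\delta\|+4\sqrt{d+p}\big)\lesssim n(1+\|\delta\|).
$$
Let $T=(\delta^TS)^2+\|\delta\|_J^2$. Then $\E_\lambda T=2\iota_\lambda$, and $(\E_\lambda T^2)^{1/2}\leqslant3\|\delta\|^2$ by Jensen's inequality. Also $\E_\lambda[X^2\mathbf 1\{|X|>e\sigma\}]\leqslant\sigma^2e^{2-p}=\sigma^2/N^2$. Splitting according to whether $|X|\leqslant e\sigma$, we obtain $\E_\lambda[|X|T]\leqslant2e\sigma\iota_\lambda+3\sigma\|\delta\|^2/N$. By \eqref{eq:il} and \eqref{eq:second},
$$
|\psi''(\lambda)|\lesssim(1+\|\delta\|)^3(n\iota+1/m).
$$
Taylor's formula for $\psi(1)-\psi(0)$, with \eqref{eq:il} and \eqref{eq:d1}, completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:curv}}
\begin{proof}
The function $H$ is convex, which gives the lower bound. All expectations below are under $\Pb_{a,a}$. Let $S_t=\hat\theta_t-a$ and $w_t=\tilde\theta_t-\hat\theta_t$. We differentiate the Gaussian density in $\nabla H(a)=\sum_t\E x_t^*$, and use that $(\theta,x_t^*)$ and $(\tilde\theta_t,x_t)$ have the same law:
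$$
b^T\nabla^2H(a)b=\sum_t\E[(b^Tx_t^*)\,b^T(\theta-a)]=\sum_t\E[(b^Tx_t)(b^TS_t)]+\sum_t\E[(b^Tx_t)(b^Tw_t)].
$$
By Cauchy--Schwarz and Lemma~\ref{lem:pre}, the first sum is at most $(\E\|b\|_G^2)^{1/2}(n\iota)^{1/2}\lesssim n\iota$.

For the second sum, let $A_t$ be the Hessian at $\hat\theta_t$ of the convolution of $h_t$ with $\cN(0,V_t)$. The same differentiation gives $\E[x_tw_t^T\mid\cF_t]=A_tV_t$. Since $A_t$ is symmetric,
$$
\E[(b^Tx_t)(b^Tw_t)\mid\cF_t]=b^TA_tV_tb=b^TV_tA_tb=\E[(b^TV_tx_t)(w_t^TV_t^{-1}b)\mid\cF_t].
$$
By Lemma~\ref{lem:pre}(ii),
$$
\sum_t\E(b^TV_tx_t)^2\leqslant(1+r^2)\iota,\qquad\E(w_t^TV_t^{-1}b)^2=\|b\|^2+\E\|b\|^2_{G_t}\leqslant\|b\|^2+(1+nr^2)\iota .
$$
By Cauchy--Schwarz, the second sum is $\lesssim\sqrt{n\iota(\|b\|^2+n\iota)}\leqslant\|b\|\sqrt{n\iota}+n\iota$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:samp}}
\begin{proof}
\emph{Upper bounds.} Given the earlier tasks, $a_s$ and $\mu_*$ are independent with law $Q_s$. As in the analysis of posterior sampling over episodes \cite{osband}, we may exchange them in the reward of the oracle. So the excess regret in task $s$ is
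$$
\E[W(\mu_*,\mu_*)-W(a_s,\mu_*)]=\E[W(a_s,a_s)-W(a_s,\mu_*)]=-\E[\delta_s^T\nabla H(a_s)]+\mathcal E_s ,
$$
where Lemma~\ref{lem:exp}, with $\iota_s=\E_{a_s,\mu_*}\|\delta_s\|_J^2$, gives
$$
|\mathcal E_s|\lesssim\E\big[(1+\|\delta_s\|)^3\big(\sqrt{n\iota_s}+n\iota_s+1/m\big)\big].
$$
We have $\E(1+\|\delta_s\|)^3\lesssim1$. So the first bound in Lemma~\ref{lem:info}(b) and Cauchy--Schwarz give $\sum_s|\mathcal E_s|\lesssim\sqrt{mn}+n$.

For the main term, we average over $\mu_*$ and then integrate by parts in $a_s$:
$$
-\E[\delta_s^T\nabla H(a_s)]=\E[(a_s-\mu_{Q,s})^T\nabla H(a_s)]=\E\tr\big(K_s\nabla^2H(a_s)\big).
$$
Let $\jmath_s=\E_{a_s,a_s}\tr(K_sJ)$. Applying Lemma~\ref{lem:curv} to each column of $K_s^{1/2}$, we get
$$
0\leqslant\tr\big(K_s\nabla^2H(a_s)\big)\lesssim\sqrt{n\jmath_s}+n\jmath_s .
$$
By Lemma~\ref{lem:info}(b), $\sum_s\E\jmath_s\lesssim1$. So the main terms also sum to $\lesssim\sqrt{mn}+n$. This proves the first claim. With Lemma~\ref{lem:one}, it gives $R^*_{\rm TS}\lesssim m\sqrt n+n$.

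\emph{Lower bound.} By Lemma~\ref{lem:any}(a), it remains to obtain the term $n^{2\rho/(1+\rho)}$ for $n\geqslant2$. Let $b$ be a top unit eigenvector of $K$, and put $\gamma=\sqrt{2\log n}$ and $c=\gamma(1+\kappa)/(1+2\kappa)$. Offer the arms $(c,0)$ and $(0,b)$.

If $b^Ta_1\leqslant c-\gamma$, then whatever $\theta_1$ is, the first task pulls only $(c,0)$ with probability at least $1-n\Pb(Z_1>\gamma)\geqslant1/2$. If also $b^T\theta_1\geqslant c+1/\gamma$, this costs at least $n/\gamma$. The two events are independent, with probabilities $\Pb(Z_1>z_1)$ and $\Pb(Z_1>z_2)$, where
$$
z_1=\frac{\gamma\sqrt\kappa}{1+2\kappa},\qquad z_2=\frac{c+1/\gamma}{\sqrt{1+\kappa}},\qquad z_1^2+z_2^2\leqslant\frac{\gamma^2}{1+2\kappa}+3 .
$$
For $z\geqslant0$, $\Pb(Z_1>z)$ is at least an absolute constant times $e^{-z^2/2}/(1+z)$. Hence $R_{\rm TS}\gtrsim n^{1-1/(1+2\kappa)}=n^{2\rho/(1+\rho)}$.
\end{proof}

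\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
Let $a=f(Q)$, and take $q$ from Lemma~\ref{lem:ell} with $\alpha=1/(2N)$. Offer the safe arm $(q+\eta,0)$ and the arms $(-w^TBa,Bw)$ with $\|w\|=1$. The best of the latter earns $\|B(\theta-a)\|$.

While only the safe arm has been pulled, $Q_s=Q$ and $\tilde\theta_t\sim\cN(a,I)$. So with probability at least $1-N\alpha=1/2$, independently of the instances, all $N$ pulls are safe. By Anderson's inequality, Lemma~\ref{lem:ell} and the concavity of $\beta$,
$$
\Pb(\|B(\theta_s-a)\|>q+2\eta)\geqslant\beta(\alpha)/6\geqslant\beta(1/N)/12 .
$$
On this event each safe pull in task $s$ has regret at least $\eta$. Summing over all rounds completes the proof.
\end{proof}

\end{document}
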